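# Sketches as Sufficient Statistics for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive learning replaces a database with a *sketch*, a fixed number of empirical generalized moments. Existing guarantees bound the error of one decoder in one metric. We ask whether the sketch can replace the data for every statistical purpose. We call it $\varepsilon$-*sufficient* if it can be turned into a dataset of the original size whose law is within $\varepsilon$, in total variation, of the law of the real dataset. This must hold for every distribution in the model and every sample size.

We determine the size of such sketches for Gaussian Mixture Models (GMMs) with bounded parameters, with no separation and no lower bound on the weights. In fixed dimension $d$, the optimal number of analytic moments is of order $\log^{3d/2}(1/\varepsilon)$ for known variances. It is of order $\log^{2d}(1/\varepsilon)$ for unknown variances that vary by a factor less than $2$. From the factor $2$ on, no fixed sketch is sufficient. In high dimension with known variances, the optimal size is $d^{\Theta(\log^2(d/\varepsilon))}$. Fourier sketches attain all these sizes.

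Finally, we consider $K$ separated, balanced components with known covariance. We show that $O(\varepsilon^{-1}Kd\log(Kd))$ random Fourier moments of $n$ points are asymptotically as informative as $(1-\varepsilon)n$ raw points, for $\varepsilon\gtrsim 1/d$.

*Keywords:* Compressive Learning, Sketching, Gaussian Mixture Model, Sufficiency, Le Cam Deficiency

## 1 Introduction

Keriven, Bourrier, Gribonval and Pérez [1] compress a collection $x_1,\dots,x_n\in\mathbb R^d$ into $m$ random samples of its empirical characteristic function, and fit a GMM to this sketch. The size $m$ does not depend on $n$. In their synthetic experiments, the accuracy nevertheless stays close to that of Expectation-Maximization (EM) on the full data as $n$ grows. This raises the question of how much information the sketch preserves.

### 1.1 From stable recovery to sufficiency

The guarantees in [1] and its successors come from compressive sensing. A Lower Restricted Isometry Property (LRIP) shows that moment matching recovers the mixture stably. It does not tell us whether the sketch supports equally good confidence sets, tests on the number of components or Bayesian decisions.

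The notion that covers all these tasks is sufficiency. By the Pitman–Koopman–Darmois theorem, exact sufficiency with a fixed number of smooth statistics is essentially confined to exponential families. We therefore use Le Cam's approximate version: from the sketch alone, a decoder must produce $n$ points that cannot be distinguished from $n$ real ones.

Sampling from a fitted mixture does not achieve this, because an estimation error of order $n^{-1/2}$ is visible in a sample of size $n$. Uniformity is a second difficulty, because mixture models are singular where components merge or weights vanish.

### 1.2 Related works

Gribonval et al. [2] and Belhadji and Gribonval [3] prove restricted isometry properties for separated mixtures with known covariance, with about $K^2d$ moments. Random Fourier summaries have also been used for posterior estimation [4].

Feuerverger and McDunnough [5] showed that, at a regular parameter value, enough samples of the characteristic function give arbitrarily high asymptotic efficiency. This is the closest precursor of our results. It is a local statement, which neither covers singular parameters nor gives the necessary number of frequencies. The classical asymptotically sufficient statistics [6] evaluate the score at a preliminary estimate, so they are not moments fixed in advance.

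Approximating log-likelihoods in a finite-dimensional space is the idea behind [7, 8]. Recently, Zhang [9] compressed data to polylogarithmically many moments to compute nonparametric maximum likelihood estimators of mixtures. An absolute approximation error gives sufficiency only with a size that grows with $n$, as in Proposition 1 below. Our main results remove this growth and provide matching lower bounds.

Several of our tools are borrowed. The local geometry of location mixtures is studied in [10, 11]. Lemma 1 combines the Hilbert basis argument of Belkin and Sinha [12] with Bautin's ideal method [13]. Building polynomials by Fourier smoothing and Taylor expansion follows [14]. The variance ratio $2$ appears in sparse mixture detection [15]. Lemma 5 adapts the comparison of Gaussian experiments [16], whose dependence on dimension also underlies sample amplification [17]. Appendix E uses the decomposition of random features by degree [18] and Sontag's genericity argument [19].

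### 1.3 Contributions and outline

- In Section 2 we give a criterion for sufficiency that holds at all sample sizes and requires no regular parametrization (Theorem 1).
- In Section 3.1 we find the optimal sketch size for GMMs in fixed dimension, up to constant factors, and the variance range for which it is finite (Theorem 2).
- In Section 3.2 we prove sufficiency for the random operator of [1] (Theorem 3). For known variances in high dimension, we show that its size is optimal up to a constant in the exponent (Theorem 4).
- In Section 3.3 we show that, for separated components, a sketch of nearly linear size costs only a small fraction of the sample (Theorem 5).

All proofs are in the appendices.

## 2 A Framework for Sufficient Sketches

### 2.1 Sketches and deficiency

Given features $\Phi:\mathbb R^d\to\mathbb C^m$, the sketch is $\hat z_n=\frac1n\sum_{i=1}^n\Phi(x_i)$. A *Fourier sketch* has $\Phi_j(x)=e^{-\mathrm i\omega_j\cdot x}$. We write $\mathcal F$ for the real span of $1$ and the functions $\operatorname{Re}\Phi_j,\operatorname{Im}\Phi_j$. The sketch determines the empirical mean of every $f\in\mathcal F$.

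We write $Pf=\int f\,dP$, and $|\cdot|$ for the Euclidean norm. As in [1], $\|\cdot\|_{TV}$ is the $L^1$ norm, so distances between probability distributions are at most $2$.

**Definition 1.** The *deficiency* of the sketch on a model $\Sigma$ is
$$\delta_n=\inf_\Delta\ \sup_{P\in\Sigma}\ \big\|\mathrm{Law}_P\big(\Delta(\hat z_n)\big)-P^{\otimes n}\big\|_{TV},$$
where the $x_i$ are i.i.d. from $P$ and $\Delta$ ranges over randomized decoders with values in $(\mathbb R^d)^n$. The sketch is $\varepsilon$-*sufficient* if $\sup_{n\ge1}\delta_n\le\varepsilon$.

Any procedure designed for the full data can be run on $\Delta(\hat z_n)$, and the law of its output changes by at most the decoding error. This applies to EM, likelihood ratio tests, model selection and posterior sampling alike.

### 2.2 Existence of a decoder

Assume that the distributions in $\Sigma$ have positive densities. For a pair $P,Q$ with densities $p,q$, write
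$$G=\log(q/p),\qquad G_+=\max(G,0).$$
Let $D=D(P,Q)$ be a nonnegative function of the pair. The first assumption is an LRIP.

**Assumption $\mathbf A_1(V)$** (Localization). There is $v=(v_1,\dots,v_N)\in\mathcal F^N$ such that, for all $P,Q\in\Sigma$,
$$D(P,Q)\le|Pv-Qv|_\infty,\qquad\sum_i(\operatorname{Var}_Pv_i)^{1/2}\le V.$$

The second asks $\mathcal F$ to approximate log-likelihood ratios with small *relative* error.

**Assumption $\mathbf A_2(\eta)$** (Approximation of secants). There are $B\ge1$ and a Borel set $X$ with $\sup_{P\in\Sigma}P(X^c)\le\eta^2/B^2$ such that, for all $P,Q\in\Sigma$, some $f\in\mathcal F$ satisfies
$$|f|\le BD\ \text{ on }\mathbb R^d,\qquad f\le1+G_+\ \text{ on }X,\qquad\int(G-f)^2(p+q)\le\eta^2D^2.$$

**Theorem 1.** *Under $\mathbf A_1(V)$ and $\mathbf A_2(\eta)$,*
$$\sup_{n\ge1}\delta_n\le9\sqrt{V\eta}.$$
*Under $\mathbf A_2(\eta)$ alone, with $D\equiv1$, we have $\delta_n\le6\eta\sqrt n$.*

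The decoder uses $v$ to place the distribution in a cell of a randomly shifted grid. It then samples from a reference distribution of that cell, conditionally on the observed sketch.

## 3 Application to GMMs

Fix $K\ge2$, $M>0$ and $0<a\le b$. Let $\mathcal G_K$ be the set of mixtures of at most $K$ Gaussians $\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$ with
$$|\mu|\le M,\qquad a\le\sigma_\ell^2\le b.$$
Components may coincide, and weights may be arbitrarily small.

We call $\Phi$ *admissible* if it is real-analytic and has at most polynomial growth. This includes Fourier, polynomial and Gaussian kernel features. A lower bound needs some such restriction, because one step function with rationally independent values encodes an entire histogram.

Let $m^*(\varepsilon)$ be the smallest size of an admissible $\varepsilon$-sufficient sketch for $\mathcal G_K$.

### 3.1 Optimal sketch size in fixed dimension

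**Theorem 2.** *Fix $d,K,M,a,b$. As $\varepsilon\to0$,*
$$m^*(\varepsilon)\asymp\begin{cases}\log^{3d/2}(1/\varepsilon)&\text{if }a=b,\\[2pt] \log^{2d}(1/\varepsilon)&\text{if }a<b<2a.\end{cases}$$
*Fourier sketches with frequencies on a lattice attain both orders.*

*If $b\ge2a$, every admissible sketch has $\liminf_n\delta_n\ge1$. Hence $m^*(\varepsilon)=\infty$ for all $\varepsilon<1$.*

The number of components affects only the constants. When $b\ge2a$, a wide component of very small weight can be detected from the tails of the sample while remaining invisible in any fixed set of admissible moments.

A slowly growing sketch removes this obstruction, and does so for all $K$ at once. Let $\mathcal G_\infty$ be the set of mixtures with an arbitrary mixing measure on the same parameter set.

**Proposition 1.** *For any $a\le b$, $n\ge1$ and $\varepsilon\in(0,1/2)$, some Fourier sketch of size at most $C\log^{2d}(n/\varepsilon)$ has $\delta_n\le\varepsilon$ on $\mathcal G_\infty$. The constant depends only on $d,M,a,b$.*

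### 3.2 Random frequencies and high dimension

Let the frequencies be i.i.d. from a rotation-invariant distribution $\Lambda$ whose radius has density at least $c_\Lambda R$ at each $R\in(0,1]$, for some $c_\Lambda>0$. The isotropic Adapted radius and Folded Gaussian radius distributions of [1] both qualify.

**Theorem 3.** *Assume $b<2a$ and $\varepsilon,\rho\in(0,1/2)$. Put $J=\lceil C\log^2(d/\varepsilon)\rceil$ if $a=b$, and $J=\lceil C\log^3(1/\varepsilon)\rceil$ otherwise. If*
$$m\ge(dJ)^C\left[\binom{d+2J}{d}+\log\frac1\rho\right],$$
*then the sketch is $\varepsilon$-sufficient for $\mathcal G_K$ with probability at least $1-\rho$. The constant $C$ depends on $K,M,a,b,c_\Lambda$. It depends on $d$ only when $a<b$.*

One draw of frequencies therefore serves all mixtures and all sample sizes. For known variances the size is quasi-polynomial in $d$, and no admissible sketch avoids this cost.

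**Theorem 4.** *Assume $a=b$. There are $c,C,d_0>0$, depending only on $K,M,a$, such that for $d\ge d_0$ and $\exp(-d^{1/3})\le\varepsilon\le1/200$,*
$$d^{\,c\log^2(d/\varepsilon)}\le m^*(\varepsilon)\le d^{\,C\log^2(d/\varepsilon)}.$$

### 3.3 Separated components

In the synthetic experiments of [1], the means are at distances of order $\sqrt d$ and the sketch size is proportional to $Kd$. Close to this regime, little is lost.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $C\log(Kd)\le d$, $C/d\le\varepsilon\le1/2$ and $\rho\in(0,1/2)$. Consider the mixtures $P=\sum_{k=1}^K\alpha_k\mathcal N(\mu_k,I)$ with*
$$\frac1{2K}<\alpha_k<\frac2K,\qquad|\mu_k|<M,\qquad|\mu_k-\mu_l|>C\sqrt{d\log(Kd)}\quad(k\ne l),$$
*where $M$ is arbitrary. Draw*
$$m\ge C\varepsilon^{-1}Kd\log(Kd/\rho)$$
*frequencies i.i.d. from $\mathcal N(0,I/d)$. There are decoders $\Delta_n$, not depending on $P$, such that for each such $P$, with probability at least $1-\rho$ on the frequencies,*
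$$\big\|\mathrm{Law}_P\big(\Delta_n(\hat z_n)\big)-P^{\otimes\lfloor(1-\varepsilon)n\rfloor}\big\|_{TV}\xrightarrow[n\to\infty]{}0.$$

## 4 Conclusion and outlooks

A Fourier sketch whose size does not depend on $n$ can replace a Gaussian mixture sample for every statistical task, including at singular parameters. For admissible sketches this is possible exactly when the variances vary by a factor less than $2$. We determined the required size in fixed dimension and, for known variances, in high dimension.

**Limitations and outlooks.** The results assume that the data follow the model. The decoder of Theorem 1 is not claimed to be efficient, and our proof gives no explicit dependence on $K$ in Theorems 2–4. Theorem 5 is explicit in $K$, but it is asymptotic in $n$, holds for each mixture separately and assumes a known covariance. We leave open the optimal size for unknown variances in high dimension, and the optimal growth with $n$ when $b\ge2a$.

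## Appendix A. Preliminary results

We use the following known facts.

**(F1)** [20, Chaps. 6–7] Let $U\subset\mathbb C^k$ be open and convex. The ideal generated by finitely many holomorphic functions $m_i$ on $U$ is closed under locally uniform convergence. Consequently, by the open mapping theorem for Fréchet spaces, for each compact $\Theta\subset U$ there is $C$ such that every bounded $F$ in this ideal satisfies
$$|F(\theta)|\le C\sup_U|F|\cdot\max_i|m_i(\theta)|\qquad(\theta\in\Theta).$$

**(F2)** [21, 22] Let $u$ be a polynomial of degree at most $k$ on $\mathbb R^s$. If $|u|\le1$ on a fraction $\lambda$ of the volume of a convex body, then $|u|\le(4s/\lambda)^k$ on that body. On the unit ball, $\sup|\nabla u|\le k^2\sup|u|$.

**(F3)** [23] For a class of VC dimension $N$, a sample of $C(N+\log(1/\rho))$ i.i.d. points meets every set of probability at least $1/2$ in the class, with probability at least $1-\rho$.

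**(F4)** (Prokhorov's theorem, see [24].) For i.i.d. vectors with finite nondegenerate covariance, the central limit theorem holds in total variation if some convolution power of their law has a nonzero absolutely continuous part.

**(F5)** [25, 26] If $S$ is symmetric and convex and $\Gamma'\succeq\Gamma$, then $\mathcal N(t,\Gamma')(S)\le\mathcal N(0,\Gamma)(S)$ for all $t$. Moreover,
$$\tfrac12\|\mathcal N(0,I)-\mathcal N(0,\Gamma)\|_{TV}\ge\tfrac1{100}\min(1,\|\Gamma-I\|_F).$$

**(F6)** [27, Chaps. 5 and 7] Let $Z_1,\dots,Z_m$ be i.i.d. positive semidefinite matrices of norm at most $R$. Each of the following holds with probability at least $1-\rho$.

- If the matrices have size $N$, $\mathbb EZ_1\succeq I/2$ and $m\ge CR\log(2N/\rho)$, then $\sum_jZ_j\succeq mI/4$.
- If $\|\mathbb EZ_1\|\le u$ and $\operatorname{tr}\mathbb EZ_1\le Nu$ with $N\ge1$, then $\|\sum_jZ_j\|\le C(mu+R\log(2N/\rho))$.

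The second bound extends to operators on a separable Hilbert space by finite-rank approximation.

## Appendix B. Proof of Theorem 1

Put $\varepsilon=\sqrt{V\eta}$. We may assume $\varepsilon\le1/2$. Let $\tau=V/(\varepsilon\sqrt n)$, so that $n\eta^2\tau^2=\varepsilon^2$.

If $B\tau\le1$, set $X_n=\mathbb R^d$. Otherwise set $X_n=X$, and note that $n<B^2V^2/\varepsilon^2$. In both cases $nP(X_n^c)\le\varepsilon^2$ for all $P\in\Sigma$. Also, whenever $D(P,Q)\le\tau$, the function $f$ from $\mathbf A_2$ satisfies $f\le1+G_+$ on $X_n$.

**A local decoder.** Write $P'$ for $P$ conditioned on $X_n$. Let $\Delta_P$ be the conditional law of the sample given its sketch, under $P'^{\otimes n}$.

Suppose $D(P,Q)\le\tau$, and let $\tilde Q$ have density proportional to $pe^f\mathbf 1_{X_n}$. The density of $\tilde Q^{\otimes n}$ with respect to $P'^{\otimes n}$ is a function of the sketch. Hence $\Delta_P$ reconstructs $\tilde Q^{\otimes n}$ exactly from the sketch of a $\tilde Q$-sample.

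Put $r=G-f$. On $X_n$ we have $qe^{-r}=pe^f\le e\max(p,q)$. Using $\log t\le t-1$ and $e^{-r}-1+r\le\frac12r^2\max(1,e^{-r})$, we obtain
$$\mathrm{KL}(Q'\|\tilde Q)=Q'r+\log Q'e^{-r}\le\frac{e}{2Q(X_n)}\int r^2(p+q)\le2\eta^2\tau^2.$$
Pinsker's inequality gives
$$\|Q^{\otimes n}-\tilde Q^{\otimes n}\|_{TV}\le2\varepsilon^2+2\varepsilon\le3\varepsilon.$$
Sketching and decoding contract total variation, so the error of $\Delta_P$ at $Q$ is at most $6\varepsilon$.

This also proves the second assertion: take $D\equiv\tau=1$, $X_n=X$, $\varepsilon=\eta\sqrt n$ and any fixed $P$.

**Choosing the reference.** Partition $\mathbb R^N$ by a cubic grid of side $\tau$ with a uniform random shift. In each cell that meets $\{Pv:P\in\Sigma\}$, choose one such $P$ as the reference. The decoder finds the cell containing $\hat v=\frac1n\sum_iv(x_i)$ and applies the corresponding $\Delta_P$. Its output is arbitrary if that cell has no reference.

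Let $Q$ be the true distribution. The points $\hat v$ and $Qv$ lie in different cells with probability at most
$$\mathbb E|\hat v-Qv|_1/\tau\le\varepsilon.$$
The reference of the cell of $Qv$ does not depend on the data, and it satisfies $D(P,Q)\le\tau$ by $\mathbf A_1$. The total error is therefore at most $6\varepsilon+2\varepsilon$. Using a fine finite set of shifts makes the decoder measurable at an arbitrarily small extra cost. ∎

**Remark** (Finite precision). In Appendix C, the absolute coefficients of $f$ in terms of the features sum to at most some $B'$ independent of $n$. Round the sketch to precision $\varepsilon/(nB')$ and condition on the rounded value. The density of $\tilde Q^{\otimes n}$ with respect to $P'^{\otimes n}$ then varies by a factor $e^{O(\varepsilon)}$ on each fibre, which adds $O(\varepsilon)$ to the error. Thus $\log_2n+O(1)$ bits per real moment suffice, with a constant independent of $n$.

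## Appendix C. Upper bounds for GMMs

### C.1 Secants of the model

Here we work in dimension $s$, and constants depend on $s,K,M,a,b$.

**Lemma 1.** *There is an integer $N_0$ with the following property. Define*
$$D(P,Q)=\max_{|\beta|\le N_0}|(Q-P)x^\beta|.$$
*For each $b'>b$ there is $C$ such that, for all $P,Q\in\mathcal G_K$, $x\in\mathbb R^s$ and $|y|_\infty\le1$,*
$$|(q-p)(x+\mathrm iy)|\le CD\,e^{-|x|^2/(2b')}.$$

*Proof.* Write $q-p=F_\theta$, a combination of $2K$ Gaussian densities with coefficients in $[-1,1]$. The parameter $\theta$ collects the coefficients, means and variances, and ranges over a compact convex set $\Theta$.

Fix $b''\in(b,b')$. Choose a bounded convex complex neighbourhood $U$ of $\Theta$ on which every variance satisfies $\operatorname{Re}\sigma^2>a/2$ and $\operatorname{Re}\sigma^{-2}>1/b''$. Then $F_\theta(z)$ is holomorphic in $\theta\in U$, and
$$\sup_{\theta\in U}|F_\theta(x+\mathrm iy)|\le Ce^{-|x|^2/(2b')}.$$

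The moments $m_\beta(\theta)=\int x^\beta F_\theta(x)\,dx$ are polynomials in $\theta$. By the Hilbert basis theorem, they all lie in the ideal generated by those with $|\beta|\le N_0$, for some $N_0$.

By (F1), the corresponding ideal of holomorphic functions on $U$ is closed. For each $\omega$ it therefore contains the Fourier transform
$$\hat F_\theta(\omega)=\sum_\beta m_\beta(\theta)\frac{(-\mathrm i\omega)^\beta}{\beta!}.$$
For each fixed $z$ it then contains $F_\theta(z)$, because the Fourier inversion integral is a locally uniform limit of Riemann sums. The inequality in (F1) concludes. ∎

Let $L$ be sufficiently large. Put $h=1$ if $a=b$, and $h=L^{-1/2}$ otherwise.

**Lemma 2.** *Assume $b<2a$. There are $R_0\in[\sqrt L,C\sqrt L]$, $W\in[L,CL/h]$ and a continuous cutoff $0\le\chi\le1$, equal to $1$ for $|x|_\infty\le R_0$ and to $0$ for $|x|_\infty\ge R_0+1$, with the following property. For all $P,Q\in\mathcal G_K$, the function $g=\chi G$ satisfies*
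$$\int(G-g)^2(p+q)\le D^2e^{-2L},\tag{C.1}$$
$$\|g\|_\infty+\|\hat g\|_\infty\le De^{CL},\qquad|\hat g(\xi)|\le De^{-2L}|\xi|_\infty^{-s-1}\quad(|\xi|_\infty\ge W).\tag{C.2}$$
*The functions $\chi x^\beta$ with $|\beta|\le N_0$ satisfy (C.2) with $D=1$. On $\mathcal G_\infty$, for any $a\le b$, (C.1) and (C.2) hold with $D=1$.*

*Proof.* Choose $a'<a$ and $b'>b$ with $b'<2a'$. All densities in the model lie between $ce^{-|x|^2/(2a')}$ and $C$, so $|G|\le C(1+|x|^2)$. We have
$$\frac{q-p}{p+q}=\tanh(G/2),\qquad|G|\le(2+|G|)\,|\tanh(G/2)|.$$
Lemma 1 therefore gives
$$G^2(p+q)\le(2+|G|)^2\frac{(q-p)^2}{p+q}\le CD^2e^{-c|x|^2}.\tag{C.3}$$
This is the only use of $b<2a$. It yields (C.1) for $R_0=C\sqrt L$.

Let $|x|_\infty\le R_0+1$ and $z=x+w$, where $w\in\mathbb C^s$ and $|w|_\infty\le ch$. If $a<b$ and $c$ is small, each component density $\varphi$ satisfies $|\varphi(z)/\varphi(x)-1|\le1/4$. If $a=b$, this holds after dividing the ratio by the common factor $\exp(-(w\cdot x+w\cdot w/2)/a)$. By convexity, the same holds for $p$ and $q$.

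Hence $G$ extends holomorphically to this polydisc, with $|G(z)-G(x)|\le1$. Moreover $|p(z)|\ge e^{-CL}$, so Lemma 1 gives $|e^{G(z)}-1|\le De^{CL}$. If this bound is at most $1/2$, then $|G(z)|\le2De^{CL}$. Otherwise we use $|G(z)|\le CL$. In both cases,
$$|G(z)|\le De^{C_1L}.\tag{C.4}$$

Convolve the indicator of $[-R_0-\frac12,R_0+\frac12]$ with $k$ copies of the uniform density on $[-\frac1{2k},\frac1{2k}]$. Let $\chi$ be the tensor power of the result. Then $|\partial_i^j\chi|\le(2k)^j$ for $j\le k$. Cauchy's estimates and the Leibniz rule give $|\partial_i^kg|\le De^{C_1L}(C_2k/h)^k$, and so
$$|\hat g(\xi)|\le(2R_0+2)^sDe^{C_1L}\min\left\{1,\Big(\frac{C_2k}{h|\xi|_\infty}\Big)^k\right\}.$$
Taking $W=eC_2k/h$, with $k$ a large multiple of $L$, proves (C.2).

Monomials satisfy (C.4) with $D=1$. On $\mathcal G_\infty$, the outer bound in (C.3) and the bound (C.4) hold with $D=1$ without Lemma 1, since $|G(x)|\le C(1+|x|^2)$ and $|G(z)-G(x)|\le1$. ∎

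### C.2 Lattice frequencies

*Proof of the upper bounds in Theorem 2, and of Proposition 1.* Take $s=d$ and $X=[-T,T]^d$, with $T=C_3\sqrt L>R_0+1$. Use all frequencies $\omega\in(\pi/T)\mathbb Z^d$ with $|\omega|_\infty\le W$. Their number is
$$O\big((WT)^d\big)=O\big(L^{3d/2}h^{-d}\big).$$

Let $f$ be the corresponding partial Fourier sum of $g$ on $X$. By (C.2), $|f-g|\le CDe^{-2L}$ on $X$. Since $g\le G_+$ and $D$ is bounded on the model, $f\le1+G_+$ on $X$.

By periodicity, $|f|\le BD$ everywhere, with $B=e^{CL}$ independent of $C_3$. Choose $C_3$ so that $P(X^c)\le e^{-2L}/B^2$ throughout the model. Together with (C.1), this proves $\mathbf A_2(Ce^{-L})$.

Let $u_\beta$ be the partial Fourier sum of $\chi x^\beta$. The error $|u_\beta-x^\beta|$ is at most $Ce^{-2L}$ for $|x|_\infty\le R_0$, and at most $C|x|^{N_0}$ elsewhere. For large $L$, Lemma 1 gives
$$|(Q-P)(u_\beta-x^\beta)|\le D/2.$$
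Thus $v=(2u_\beta)_{|\beta|\le N_0}$ satisfies $\mathbf A_1(C)$.

Theorem 1 with $L=C\log(1/\varepsilon)$ gives the upper bounds in Theorem 2. Its second assertion, with $D\equiv1$ and $L=C\log(n/\varepsilon)$, gives Proposition 1. ∎

### C.3 Random frequencies

Let $J\ge2$ and $Y=dJ$.

**Lemma 3.** *Let $0<r\le1$ and $N=\binom{d+2J}{d}$, and suppose $m\ge Cc_\Lambda^{-1}r^{-2}(N+\log(1/\rho))$. With probability at least $1-\rho$, for every $|\beta|\le J$ there is $\phi_\beta\in\mathcal F$ such that, on all of $\mathbb R^d$,*
$$|\phi_\beta|\le(Y^C/r)^J,\qquad|\phi_\beta(x)-x^\beta|\le(rY^C)^J|x|^{2J+1}.$$
*Here $C$ is absolute.*

*Proof.* Let $\xi$ have a uniform direction and an independent radius with density $2R$ on $(0,1]$. The distribution $\Lambda$ dominates $c_\Lambda r^2/2$ times the law of $r\xi$. By a binomial tail bound, the frequencies therefore include $C'(N+\log(1/\rho))$ independent copies $r\xi_j$, with probability at least $1-\rho/2$.

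The sets $\{|u|>1\}$, for real polynomials $u$ of degree at most $2J$, have VC dimension $O(N)$. By (F3), we may assume that $\max_j|u(\xi_j)|\le1$ implies $\mathbb P(|u(\xi)|\le1)\ge1/2$.

For such a polynomial, at least a third of the directions have $|u|\le1$ on a set of radii of length at least $1/8$. Apply (F2) on each of these segments, and then on the ball. This gives $|u|\le(384d)^{2J}$ on the unit ball. Iterating the gradient bound in (F2), we obtain
$$|\partial^\beta u(0)|\le Y^{CJ}\max_j|u(\xi_j)|.$$

By duality there are real weights with $\sum_j|w_j|\le Y^{CJ}$ and $\sum_jw_ju(\xi_j)=\partial^\beta u(0)$ for all $u$ of degree at most $2J$. Set
$$\phi_\beta(x)=\operatorname{Re}\Big[(\mathrm ir)^{-|\beta|}\sum_jw_je^{\mathrm ir\xi_j\cdot x}\Big].$$
The Taylor polynomials of degree $2J$ of the exponentials contribute exactly $x^\beta$. Each Taylor remainder is at most $(r|x|)^{2J+1}$. ∎

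*Proof of Theorem 3.* If $a<b$, take $E=\mathbb R^d$. If $a=b$, let $E$ be a subspace of dimension $s=\min(d,2K)$ containing the means of $P$ and $Q$. In that case $P$ and $Q$ share an independent Gaussian factor on $E^\perp$, so $G$ depends only on the projection $x_E$.

Define $D$ and apply Lemmas 1 and 2 in orthonormal coordinates on $E$, using the standard ones if $a<b$. When $a=b$, the constants do not depend on $d$.

**A one-sided polynomial.** Let $g_W$ be the part of $g$ with frequencies $|\xi|_\infty\le W$. By (C.2), $|g-g_W|\le CDe^{-2L}$.

For even $J$, the Taylor polynomial $T$ of $g_W$ of degree $J-1$ satisfies
$$|g_W-T|\le H,\qquad H(x)=De^{CL}\frac{(\sqrt s\,W|x_E|)^J}{J!}.$$
Gaussian moment bounds give $\|H\|_{L^2(P+Q)}\le De^{CL}(CW/\sqrt J)^J$. This is at most $De^{-L}$ when $J$ is a large multiple of $W^2$. The polynomial $u=T-H$ then satisfies
$$u\le G_++CDe^{-2L},\qquad\|G-u\|_{L^2(P+Q)}\le CDe^{-L}.$$

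Expand $u=\sum_\beta u_\beta x^\beta$ in the coordinates of $\mathbb R^d$. The absolute coefficients of a unit linear form sum to at most $\sqrt d$, so $\sum_\beta|u_\beta|\le DY^{CJ}$.

**Assumption $\mathbf A_2$.** Put $f=\sum_\beta u_\beta\phi_\beta$ and $X=\{|x|\le Y\}$. The function $|x|^{2J+1}$ is at most $Y^{CJ}$, both uniformly on $X$ and in $L^2(P+Q)$.

Apply Lemma 3 with $r=Y^{-C_4}$ and $C_4$ large. Then $|f-u|\le DY^{-J}$ in both of these senses. Also $|f|\le BD$ everywhere, with $B=Y^{C_5J}$. For large $L$,
$$P(X^c)\le e^{-cY^2}\le e^{-2L}/B^2.$$
This proves $\mathbf A_2(Ce^{-L})$.

**Assumption $\mathbf A_1$.** Expanding the monomials on $E$ gives $D\le d^{N_0/2}\max_{|\beta|\le N_0}|(Q-P)x^\beta|$. Lemma 1 gives $\int|x|^{2J+1}|q-p|\le DY^{CJ}$. Hence, for $C_4$ large,
$$|(Q-P)(\phi_\beta-x^\beta)|\le DY^{-J}\le\tfrac12d^{-N_0/2}D.$$
Therefore $v=(2d^{N_0/2}\phi_\beta)_{|\beta|\le N_0}$ satisfies $\mathbf A_1(Cd^{2N_0})$.

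Theorem 1 applies with $L=C\log(d/\varepsilon)$. Since $J=O(L^2/h^2)$, the stated size follows. ∎

The upper bound in Theorem 4 follows from $\binom{d+2J}{d}\le(d+1)^{2J}$.

## Appendix D. Lower bounds

### D.1 A sufficient sketch approximates the scores

Let $\Phi$ be admissible. Taking real and imaginary parts and deleting redundant features changes neither $\mathcal F$ nor the information in the sketch. We may thus assume that $\Phi$ is real and that $1,\Phi_1,\dots,\Phi_m$ are linearly independent. This at most doubles $m$.

**Lemma 4.** *Suppose $P_n\to P_0$ in total variation within $\mathcal G_K$, and $\sqrt n(P_n-P_0)\Phi\to u$. Under $P_n^{\otimes n}$, the law of $\sqrt n(\hat z_n-P_0\Phi)$ converges in total variation to $\mathcal N(u,\operatorname{Cov}_{P_0}\Phi)$.*

*Proof.* All moments of $\Phi$ are uniformly bounded on the model, so Lyapunov's theorem gives weak convergence.

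Let $U$ be the uniform distribution on the unit ball. The vectors $\partial_i\Phi(x)$, with $x$ in the open ball, span $\mathbb R^m$. Otherwise a nontrivial combination of features would be constant on the ball, and hence everywhere by analyticity. Thus $(x_1,\dots,x_m)\mapsto\sum_j\Phi(x_j)$ is a submersion somewhere, and (F4) applies to $\Phi(x)$ with $x\sim U$.

Every $P_n$ dominates $2cU$ for a fixed $c>0$. With probability $1-o(1)$, the sample therefore contains $\lfloor cn\rfloor$ draws from $U$ that are independent of the remaining points. So the normalized sketch is within $o(1)$ in total variation of $Z+T_n$, where $Z$ is a fixed nondegenerate Gaussian independent of $T_n$.

Dividing characteristic functions shows that $T_n$ converges weakly. The densities of $Z+T_n$ then converge pointwise, and Scheffé's lemma concludes. ∎

**Lemma 5.** *Suppose the sketch is $\varepsilon$-sufficient with $\varepsilon<1/100$. Let $P_t\in\mathcal G_K$, for $t\in\mathbb R^N$ near $0$, have means and positive weights that depend smoothly on $t$, and fixed variances. Let $s$ be the score at $0$, and assume that the Fisher matrix $\mathcal I$ is invertible. Then*
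$$\sum_{i=1}^N\operatorname{dist}^2_{L^2(P_0)}(s_i,\mathcal F)\le200\,\varepsilon\sqrt N\,\|\mathcal I\|.$$

*Proof.* By a linear change of parameter it suffices to treat $\mathcal I=I$. Let $\Pi$ be the orthogonal projection on $\mathcal F$, and let $R$ be the Gram matrix of the residuals $s_i-\Pi s_i$. We must bound $\operatorname{tr}R$, and may assume $R\neq0$.

Under $P_{t/\sqrt n}$, the statistic $n^{-1/2}\sum_is(x_i)$ converges weakly to $\mathcal N(t,I)$. By Lemma 4, the normalized sketch converges in total variation to $\mathcal N(\operatorname{Cov}(\Phi,s)t,\operatorname{Cov}\Phi)$. This Gaussian experiment has information matrix $I-R$.

Put $\Gamma=(I-R/2)^{-1}$. Let $S$ be the set where the density of $\mathcal N(0,I)$ exceeds that of $\mathcal N(0,\Gamma)$. It is symmetric and convex.

Decode the sketch with error at most $2\varepsilon$, and compute the score statistic on the output. This defines estimators $\hat t_n$. By convergence in total variation, we may apply them to the limiting Gaussian observation, where for every $t$
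$$\liminf_n\mathbb P_t(\hat t_n-t\in S)\ge\mathcal N(0,I)(S)-\varepsilon.$$

Give $t$ the prior $\mathcal N(0,\kappa I)$. The posterior is Gaussian, with covariance
$$(I-R+I/\kappa)^{-1}\succeq(\Gamma^{-1}+I/\kappa)^{-1}.$$
By (F5), no estimator has average success probability above $\mathcal N(0,(\Gamma^{-1}+I/\kappa)^{-1})(S)$. Apply Fatou's lemma and let $\kappa\to\infty$ to obtain
$$\tfrac12\|\mathcal N(0,I)-\mathcal N(0,\Gamma)\|_{TV}=\mathcal N(0,I)(S)-\mathcal N(0,\Gamma)(S)\le\varepsilon.$$
By (F5), $\|R\|_F\le2\|\Gamma-I\|_F\le200\varepsilon$. Finally, $\operatorname{tr}R\le\sqrt N\|R\|_F$. ∎

### D.2 From scores to oscillations

Let $\varsigma(y)=1/(1+e^{-y})$. Given distinct Gaussians $Q_0,Q_1$ in the model, put
$$y=\log(q_0/q_1),\qquad P^t=\varsigma(-t)Q_0+\varsigma(t)Q_1.$$
Under $P^t$, the posterior probability of the first component is $\varsigma(y-t)$.

**Lemma 6.** *For $\omega,A>0$, there is a complex measure $\nu$ on $[-A,A]$ with $\|\nu\|_{TV}\le(2+2A\omega)e^{\pi\omega}$ such that, for all real $y$,*
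$$\Big|e^{\mathrm i\omega y}-\int\varsigma(y-t)\,d\nu(t)\Big|\le2e^{\pi\omega+|y|-A}.$$

*Proof.* The characteristic function of the logistic distribution gives
$$e^{\mathrm i\omega y}=\frac{\sinh(\pi\omega)}{\pi\omega}\int_{\mathbb R}\varsigma'(y-t)e^{\mathrm i\omega t}\,dt.$$
The prefactor is at most $e^{\pi\omega}$. The integral over $|t|>A$ has modulus at most $2e^{|y|-A}$. Integrating by parts on $[-A,A]$ defines $\nu$. ∎

### D.3 End of the proof of Theorem 2

**The case $b<2a$.** Consider an $\varepsilon$-sufficient sketch. The score of $t\mapsto P^t$ is a constant minus $\varsigma(y-t)$, and its Fisher information is at most $1$. By Lemma 5, $\varsigma(y-t)$ is within $C\sqrt\varepsilon$ of $\mathcal F$ in $L^2(P^t)$.

On $X=[-\sqrt L,\sqrt L]^d$, all densities in the model are at least $e^{-CL}$, and $|y|\le CL$. Apply Lemma 6 with $\omega=L$ and $A$ a large multiple of $L$. For the complex span $\mathcal F_{\mathbb C}$, this gives
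$$\operatorname{dist}_{L^2(X,dx)}\big(e^{\mathrm iLy},\mathcal F_{\mathbb C}\big)\le e^{CL}\sqrt\varepsilon+e^{-L}\le2e^{-L},\tag{D.1}$$
provided $L=c\log(1/\varepsilon)$ with $c$ small.

A space within distance $1/2$ of each of $N$ orthonormal vectors has dimension at least $3N/4$, as one sees from the trace of its projection. We apply this to two families.

- If $a=b$, varying the means shows that (D.1) holds for all $e^{\mathrm i\xi\cdot x}$ with $|\xi|_\infty\le cL$. Those with $\xi\in(\pi/\sqrt L)\mathbb Z^d$ are orthogonal on $X$. Hence $m\ge cL^{3d/2}$.
- If $a<b$, take centred components and vary the variances. Then (D.1) holds for all $\exp(\mathrm i\sum_\ell\xi_\ell x_\ell^2)$ with $|\xi|_\infty\le cL$. Those with $\xi\in(2\pi/L)\mathbb Z^d$ are orthonormal for the probability density $\prod_\ell(2x_\ell/L)$ on $[0,\sqrt L]^d$. This density is at most $1$ for $L\ge4$. Hence $m\ge cL^{2d}$.

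**The case $b\ge2a$.** Let
$$P_0=\mathcal N(0,aI),\qquad Q=\mathcal N(0,bI),\qquad P_w=(1-w)P_0+wQ.$$
Here $\int(q-p_0)^2/p_0=\infty$. By Fatou's lemma, the squared Hellinger distance satisfies $H^2(P_w,P_0)/w^2\to\infty$ as $w\to0$. We can therefore choose $w_n$ with
$$\sqrt n\,w_n\to0,\qquad nH^2(P_{w_n},P_0)\to\infty.$$
Then $\|P_{w_n}^{\otimes n}-P_0^{\otimes n}\|_{TV}\to2$. By Lemma 4, the distance between the laws of the two sketches tends to $0$. The triangle inequality gives $\liminf_n\delta_n\ge1$. ∎

### D.4 End of the proof of Theorem 4

Rescale so that $a=1$, and write $\gamma=\mathcal N(0,I)$. For a unit vector $u$, take $Q_0=\gamma$ and $Q_1=\mathcal N(-Mu,I)$. Then $y=Mu\cdot x+M^2/2$.

Under $P^t$, the score for the mean of the first component is the vector $\varsigma(y-t)x$. Its Fisher matrix is invertible and at most $I$. For $|t|\le A$ we have $P^t\ge\frac12e^{-A}\gamma$. Lemma 5 thus gives
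$$\operatorname{dist}_{L^2(\gamma)}\big(\varsigma(y-t)x,\ \mathcal F^d\big)\le Ce^{A/2}(\varepsilon\sqrt d)^{1/2}\le Ce^{A/2}\sqrt d\,(\varepsilon/d)^{1/4}.$$

Let $L=c\log(d/\varepsilon)$, and apply Lemma 6 with $\omega=L/M$ and $A=\pi\omega+L$. For $c$ small and $d$ large, every $\xi$ with $|\xi|=L$ satisfies
$$\operatorname{dist}_{L^2(\gamma)}\big(e^{\mathrm i\xi\cdot x}x,\ \mathcal F_{\mathbb C}^d\big)\le\sqrt d\,\big(e^{CL}(\varepsilon/d)^{1/4}+Ce^{-L}\big)\le\sqrt d/10.$$

Take the pointwise scalar product with $x\mathbf 1_{|x|^2\ge d/2}/|x|^2$, whose norm is at most $\sqrt{2/d}$. Since $\gamma(|x|^2<d/2)\to0$, each $e^{\mathrm i\xi\cdot x}$ lies within $1/2$ of a single space $\mathcal F'\subset L^2(\gamma)$ of dimension at most $d(m+1)$.

Now take $\xi=(L/\sqrt d)\zeta$ with $\zeta$ uniform in $\{\pm1\}^d$. Expanding each coordinate factor into its cosine and sine gives
$$e^{\mathrm i\xi\cdot x}=\sum_{S\subset\{1,\dots,d\}}\Big(\prod_{\ell\in S}\zeta_\ell\Big)\psi_S(x).$$
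The functions $\psi_S$ are orthogonal by parity, and
$$\|\psi_S\|^2=\lambda^{|S|}(1-\lambda)^{d-|S|},\qquad\lambda=\tfrac12\big(1-e^{-2L^2/d}\big).$$
Our assumption on $\varepsilon$ ensures $L^2/(2d)\le\lambda\le d^{-1/3}$.

Let $\Pi'$ be the projection on $\mathcal F'$. Averaging over $\zeta$ yields
$$\frac34\le\sum_S\|\Pi'\psi_S\|^2\le\mathbb P\big(\mathrm{Bin}(d,\lambda)\le d\lambda/2\big)+d(m+1)\lambda^{d\lambda/2}.$$
The binomial probability tends to $0$, because $d\lambda\to\infty$. Hence $2d(m+1)\ge d^{L^2/12}$ for large $d$, which proves the lower bound. ∎

## Appendix E. Proof of Theorem 5

Fix $P$, with parameter $\theta=(\alpha_1,\dots,\alpha_{K-1},\mu_1,\dots,\mu_K)$. Write a draw as $x=\mu_k+g$, with label $k$ and $g\sim\gamma=\mathcal N(0,I)$.

Let $\mathcal I_c$ be the Fisher matrix when the label is observed. Its directional scores have the form $s(k,g)=s_k+v_k\cdot g$. Let $\mathcal I_z$ be the Gram matrix of the projections of the coordinate scores on $\mathcal F$. Equivalently,
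$$\mathcal I_z=(\partial_\theta P\Phi)^T(\operatorname{Cov}_P\Phi)^{-1}(\partial_\theta P\Phi),$$
with the features written in real form.

**Step 1: with probability at least $1-\rho$, $\mathcal I_z\succeq(1-\varepsilon/2)\mathcal I_c$.**

Define $u_\omega\in L^2(\gamma)$ by
$$e^{\omega\cdot\omega/2+\mathrm i\omega\cdot g}=1+\mathrm i\omega\cdot g+u_\omega(g).$$
Then $\langle u_\omega,u_{\omega'}\rangle=\sum_{j\ge2}(\omega\cdot\omega')^j/j!$. In particular, $\bar u=\mathbb Eu_\omega$ satisfies $\|\bar u\|^2\le C/d$.

We claim that the covariance operator of $u_\omega$ has norm at most $C/d^2$. The scalar product of $u_\omega$ with a unit vector is $\sum_{j\ge2}\langle T_j,\omega^{\otimes j}\rangle/\sqrt{j!}$, for symmetric tensors with $\sum_j\|T_j\|_F^2\le1$. We bound three parts separately.

- The quadratic term has variance at most $d^{-2}$.
- The cubic term has second moment at most $(6+9d)/(6d^3)$, by Wick's formula.
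- The second moment of the rest is bounded by the Hilbert–Schmidt norm of its second-moment operator. For independent $\omega,\omega'$, this norm is
$$\Big(\mathbb E\Big[\sum_{j\ge4}\frac{(\omega\cdot\omega')^j}{j!}\Big]^2\Big)^{1/2}\le\frac C{d^2}.$$

Introduce the block vectors
$$\mathbf a_\omega=\big(e^{\mathrm i\omega\cdot\mu_k}(1,\mathrm i\sqrt d\,\omega)\big)_{k\le K},\qquad\mathbf b_\omega=\big(e^{\mathrm i\omega\cdot\mu_k}(u_\omega-\bar u)\big)_{k\le K}.$$
The diagonal blocks of $\mathbb E\mathbf a_\omega\mathbf a_\omega^*$ are identities. Those of $\mathbb E\mathbf b_\omega\mathbf b_\omega^*$ have norm at most $C/d^2$.

Tested on unit vectors, an off-diagonal block of either operator equals $\mathbb E[e^{\mathrm i\omega\cdot(\mu_k-\mu_l)}H(\omega)]$, where $H$ is entire and $|H(z)|\le Cd\,e^{|z|^2}$. Let $t^2=20\log(Kd)$, so that $t^2\le d$ and $|\mu_k-\mu_l|\ge t\sqrt d$. Shift the contour by $\mathrm it/\sqrt d$ in the direction of $\mu_k-\mu_l$. The exponential contributes at most $e^{-t^2}$ and the Gaussian density contributes $e^{t^2/2}$. The block therefore has norm at most $Cd\,e^{-t^2/2}\le1/(Kd^2)$.

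Replace $\mathbf a_\omega$ and $\mathbf b_\omega$ by zero when $|\omega|>2$. This changes both expectations by at most $CKde^{-cd}\le d^{-2}$. We now have
$$\mathbb E\mathbf a_\omega\mathbf a_\omega^*\succeq I/2,\qquad|\mathbf a_\omega|^2\le5Kd,\qquad\|\mathbb E\mathbf b_\omega\mathbf b_\omega^*\|\le C/d^2,\qquad\|\mathbf b_\omega\|^2\le CK.$$
By (F6), with probability at least $1-\rho$,
$$\sum_j\mathbf a_{\omega_j}\mathbf a_{\omega_j}^*\succeq\frac m4I,\qquad\Big\|\sum_j\mathbf b_{\omega_j}\mathbf b_{\omega_j}^*\Big\|\le C\Big(\frac m{d^2}+K\log\frac{Kd}\rho\Big).$$

Given a score $s$, put $S^2=\sum_k(s_k^2+|v_k|^2)$. The first bound provides coefficients $c_j$, zero on discarded frequencies, with
$$\sum_jc_j\mathbf a_{\omega_j}=(s_k,\sqrt d\,v_k)_{k\le K},\qquad|c|^2\le4dS^2/m.$$
On component $k$, the function $f(x)=\sum_jc_je^{|\omega_j|^2/2}e^{\mathrm i\omega_j\cdot x}$ equals
$$s(k,g)+s_k\bar u+\sum_jc_j(\mathbf b_{\omega_j})_k.$$
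Since all weights are within a factor $2$ of $1/K$,
$$\mathbb E(\operatorname{Re}f-s)^2\le C\Big(\frac1d+\frac{Kd\log(Kd/\rho)}m\Big)\mathbb Es^2\le\frac\varepsilon2\,\mathbb Es^2.$$
This proves Step 1.

**Step 2: the expected sketch identifies $P$ almost surely.**

Consider the parameters in $\mathbb R^{\dim\theta}$, allowing signed weights, whose characteristic function differs from that of $P$. They form an open set.

Suppose that those consistent with the first $j$ frequencies lie in countably many connected analytic submanifolds of this set, each of dimension at most $\dim\theta-j$. Pick one parameter in each submanifold. Almost surely, the next frequency distinguishes all the chosen parameters from $P$, since a nonzero analytic function of $\omega$ has a null zero set.

In each submanifold, the surviving parameters then form a proper analytic subset. Such a subset is covered by countably many analytic submanifolds of smaller dimension. After $\dim\theta+1\le m$ frequencies, no parameter survives.

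**Step 3: simulation.**

By Steps 1 and 2, the two-step optimally weighted method of moments [28], run on the closure of the parameter set, gives an estimator with
$$\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\mathcal I_z^{-1}),$$
up to relabelling. It uses only the sketch, because the weighting matrix can be computed from the model at a first estimate. We list the components in random order. The argument below applies to each labelling.

Put $n'=\lfloor(1-\varepsilon)n\rfloor$. Add to $\hat\theta$ a centred Gaussian vector with covariance $\mathcal I_c^{-1}/n'-\mathcal I_z^{-1}/n$, evaluated at $\hat\theta$. By Step 1, $n$ times this matrix converges in probability to a positive definite limit. Gaussian smoothing turns weak convergence into convergence in total variation. The result $\tilde\theta$ is therefore within $o(1)$ of $\mathcal N(\theta,\mathcal I_c^{-1}/n')$.

Round $n'\tilde\alpha_k$ to the nearest integer $n_k$ for $k<K$, and set $n_K=n'-\sum_{k<K}n_k$. By the multinomial local limit theorem, these counts are within $o(1)$ in total variation of the label counts of $n'$ real draws.

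Under the Gaussian approximation, the $\tilde\mu_k$ are independent of each other and of the counts, with laws $\mathcal N(\mu_k,I/(n'\alpha_k))$. Since $n_k/(n'\alpha_k)\to1$ in probability, the counts and the $\tilde\mu_k$ are jointly within $o(1)$ of the true counts and cluster averages.

Finally, for each $k$, draw $n_k$ standard Gaussian points conditioned to have average $\tilde\mu_k$, and shuffle all the points. Applied to true counts and averages, this procedure produces exactly $P^{\otimes n'}$. The event that some step is undefined has vanishing probability, and on it the output is arbitrary. ∎
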